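# Sparsity recovery from noisy data under mixed graphical models: a short proof, a counterexample and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mismeasured variables distort the dependence structure that a graphical model is meant to reveal. Chen and Yi (2022) address this by combining the neighbourhood lasso with simulation-extrapolation, and their main theorem asserts exact recovery of the graph. We prove that theorem, as printed, in a few lines. The proof also shows that the printed statement is vacuous, because its hypotheses bound the sample size. The cause is a missing factor $1/n$ in one condition. When the factor is restored the theorem is false, as we show with five variables and an exact extrapolation function. We then give short proofs of two corrected statements, one for the original estimator and one for a thresholded version.

**Keywords and phrases:** Graphical model, lasso, measurement error, simulation-extrapolation, sparsity recovery.

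## 1. Introduction

A standard way to estimate an undirected graph is to regress each variable on the others with an $\ell_1$ penalty. Recovery guarantees were obtained by [12] for Gaussian models, by [16] for Ising models, by [20] for exponential families, and by [4] for mixed models. The usual tool is the primal-dual witness construction of [19], which [9] and [10] extended to general convex losses.

Measurement error changes the problem, since noisy variables generally have a different graph from the true ones (e.g., [1]). In linear regression, [18] showed that the uncorrected lasso selects the right variables only under stringent conditions, and corrected losses were studied by [6] and [11]. Another remedy is simulation-extrapolation (SIMEX), introduced by [5], analysed asymptotically by [2], and adapted to misclassification by [8]. Nghiem and Potgieter [15] pointed out, and illustrated by simulation, that extrapolating lasso estimates tends to destroy sparsity.

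Chen and Yi [3] apply SIMEX to the neighbourhood lasso in mixed graphical models. Their main result, [3, Theorem 5.1], states that the extrapolated estimator has exactly the right support with high probability. Its published proof uses four lemmas and a further three-step argument. Our search for a simpler proof leads to three conclusions.

1. The theorem **as printed** follows from two bounds on diagonal entries of a matrix (Theorem 4.1). It holds for a vacuous reason and says nothing about large samples.
2. The theorem **as evidently intended**, with a normalized Gram matrix, is false (Theorem 4.2). We therefore do not give a simpler proof of that statement: it has no proof.
3. The intended conclusion holds after the hypotheses or the estimator are corrected (Theorems 4.3 and 4.4). The proofs use one convexity lemma and one classical tail inequality, and no result of [3].

The mechanism behind our counterexample is the one identified in [15] and [18]. What we add is a proof that it operates under all the hypotheses of [3]. Our convexity lemma is a compressed form of the witness argument, and its closest predecessor is the main theorem of [10]. Thresholding an estimator to recover its support is also a known device (e.g., [13]; [17]).

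Sections 2 and 3 recall the model and the estimator. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendices.

## 2. Model framework

### 2.1. Mixed graphical model

Let $V=\{1,\dots,p\}=V^{\mathrm C}\cup V^{\mathrm D}$ index the continuous and discrete components of a random vector $X$. As in [3], $p$ is fixed and the discrete components take finitely many values. The density of $X$ is proportional to
$$
\exp\Big\{\sum_r\theta_rx_r+\sum_{r<t}\theta_{rt}x_rx_t+\sum_rH_r(x_r)\Big\},
$$
and we put $\theta_{tr}=\theta_{rt}$.

Let $\theta_0(r)\in\mathbb R^p$ have $r$th entry $\theta_r$ and $t$th entry $\theta_{rt}$ for $t\ne r$. Write $x^{[r]}$ for the vector $x$ with its $r$th entry replaced by $1$. The conditional density of $X_r$ given the other components is then
$$
\exp\big\{x_r\,\theta_0(r)^\top x^{[r]}+H_r(x_r)-K_r\big(\theta_0(r)^\top x^{[r]}\big)\big\}. \tag{1}
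$$
The log-partition function $K_r$ is convex. It equals $K^{\mathrm C}$ or $K^{\mathrm D}$ according to the type of $r$.

### 2.2. Notation and definition

The neighbourhood of $r$ is $\mathcal N(r)=\{t\neq r:\theta_{rt}\ne0\}$. Its intersections with $V^{\mathrm C}$ and $V^{\mathrm D}$ are the homogeneous and heterogeneous neighbourhoods of [3], so we treat these together. Put
$$
S_r=\{r\}\cup\mathcal N(r),\qquad s_r=|S_r|,\qquad \theta_{\min}=\min\{|\theta_{rt}|:\theta_{rt}\ne0\}.
$$
Thus the intercept belongs to the active block, as in [3, Appendix C]. Let $d(r)$ be the largest degree among vertices of the same type as $r$. The theorem of [3] divides by $d(r)$, so the graph is understood to have an edge.

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\Lambda_{\min}$ and $\Lambda_{\max}$ are the extreme eigenvalues. Index sets used as subscripts select subvectors and submatrices.

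## 3. De-noising analysis of noisy data

### 3.1. Mismeasurement models

We observe $n$ independent copies $X^{*(i)}$ of a surrogate $X^*$. Its continuous part is that of $X$ plus independent $N(0,\Sigma_\epsilon)$ noise. Its discrete part is that of $X$ passed through a misclassification matrix $\mathcal P$. Both $\Sigma_\epsilon$ and $\mathcal P$ are known.

### 3.2. Estimation procedure

Fix an integer $B\geq1$ and a finite grid $\mathcal Z\subset[0,\infty)$ containing $0$. The estimator of [3] is computed as follows.

**Step 1: Simulation.** For $b\le B$ and $\zeta\in\mathcal Z$, form working data $W_b^{(i)}(\zeta)$. Add $\sqrt\zeta\,U_b^{(i)}$ to the continuous part of $X^{*(i)}$, with independent $U_b^{(i)}\sim N(0,\Sigma_\epsilon)$, and misclassify the discrete part again by $\mathcal P^\zeta$.

**Step 2: Estimation.** Call a triple $(r,b,\zeta)$ a *fit*. For a given fit, let $y_i$ be the $r$th entry of $W_b^{(i)}(\zeta)$, let $z_i=W_b^{(i)}(\zeta)^{[r]}$, and minimize
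$$
F(\beta)=\ell(\beta)+\lambda_r\sum_{t\ne r}|\beta_t|,\qquad
\ell(\beta)=\frac1n\sum_{i=1}^n\big\{K_r(z_i^\top\beta)-y_iz_i^\top\beta\big\} \tag{2}
$$
over $\beta\in\mathbb R^p$. The tuning parameter $\lambda_r$ depends on $n$ and on the type of $r$. Let $\widehat\theta(r;\zeta)$ be the average of the minimizers over $b$.

**Step 3: Extrapolation.** For $v=(v_\zeta)_{\zeta\in\mathcal Z}$, fit a function $\mathcal G(\zeta,\Gamma)$ to $v$ by least squares, and set $\mathcal E(v)=\mathcal G(-1,\widehat\Gamma)$. Applying the *rule* $\mathcal E$ to each coordinate of $\widehat\theta(r;\cdot)$ gives $\widehat\theta(r)$, with entries $\widehat\theta_{rt}$.

**Step 4: Graph assembling.** Set $\widehat{\mathcal N}(r)=\{t\ne r:\widehat\theta_{rt}\ne0\}$.

### 3.3. Remarks on the extrapolation step

Suppose that $\mathcal G$ is linear in $\Gamma$, has a full-rank design on $\mathcal Z$, and includes the constant functions. Least squares reproduces every member of such a family, so
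$$
\mathcal E(v)=\sum_\zeta w_\zeta v_\zeta,\qquad \sum_\zeta w_\zeta=1,
$$
for fixed weights $w_\zeta$. We call a rule of this form *affine*. The linear and quadratic extrapolations used in [3] are examples. The same reproducing property gives, for every $\Gamma$,
$$
|\mathcal E(v)-\mathcal G(-1,\Gamma)|\le L\max_\zeta|v_\zeta-\mathcal G(\zeta,\Gamma)|,\qquad L=\sum_\zeta|w_\zeta|. \tag{3}
$$

## 4. Theory

For each fit, define
$$
Q=\nabla^2\ell(\theta_0(r))=\frac1n\sum_{i=1}^nK_r''\big(z_i^\top\theta_0(r)\big)z_iz_i^\top. \tag{4}
$$
Let $\rho$ be the minimum of $\Lambda_{\min}(Q_{S_rS_r})$ over all fits.

### 4.1. Regularity conditions

In our notation, the conditions of [3] are the following.

**(A1)** $\rho>0$, and $\|Q_{S_r^cS_r}Q_{S_rS_r}^{-1}\|_\infty\le1-\alpha$ for every fit, where $\alpha\in(0,1)$.

**(A2)** $\Lambda_{\max}\big(\sum_{i=1}^nW_b^{(i)}(\zeta)W_b^{(i)}(\zeta)^\top\big)<\rho_2$ for all $b$ and $\zeta$.

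**(A3)** Each $K_r$ is three times differentiable, with $|K_r''|<\eta_1$ and $|K_r'''|<\eta_2$.

**(A4)** Step 3 uses the exact extrapolation functions.

**(A5)** $EX_r<\kappa_1$ and $EX_r^2<\kappa_2$ for $r\in V^{\mathrm C}$.

The tuning parameters are required to satisfy
$$
8\,\frac{2-\alpha}{\alpha}\sqrt{\frac{\eta_1\kappa_2\log p}{n}}<\lambda_r<\frac{\rho^2}{288\,\eta_1\rho_2\,d(r)},\qquad r\in V. \tag{5}
$$

The matrix in (4) is an average, whereas the one in (A2) is a sum. The corresponding conditions in [16] and [20] are normalized, and [3] draws conclusions as $n\to\infty$. The intended condition is therefore evidently

**(A2′)** $\Lambda_{\max}\big(n^{-1}\sum_{i=1}^nW_b^{(i)}(\zeta)W_b^{(i)}(\zeta)^\top\big)<\rho_2$ for all $b$ and $\zeta$.

Conditions (A1), (A2), (A2′) and (5) concern the sample, so they are events. In particular, (A2′) cannot hold almost surely when $\Sigma_\epsilon\ne0$, because the noise is unbounded. Let $\mathcal H_n$ be the event that (A1), (A2′) and (5) hold. Let
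$$
\mathcal R_n=\{\widehat{\mathcal N}(r)=\mathcal N(r)\text{ for all }r\in V\},
$$
which is the conjunction of conclusions (38) and (39) of [3].

### 4.2. The original theorem

**Theorem 4.1** (Theorem 5.1 of [3], as printed). *There are positive constants $c_1$ and $c_2$ such that, under (A1)–(A5) and (5),*
$$
P(\mathcal R_n)>1-\tau_n,\qquad \tau_n=c_1\{\max(n,p)\}^{-2}+\exp(-c_2n).
$$
*Indeed, the hypotheses force $n\log p<N$, where $N=\eta_1/(2304^2\kappa_2)$, and one may take $c_1=e^{2N}$ and $c_2=1$.*

These constants do not depend on $n$, $p$ or $\rho_2$, so letting $\rho_2$ grow with $n$ changes nothing. With this choice, $\tau_n>1$ whenever the hypotheses can be met. The statement of statistical interest is thus the one with (A2′), and we test it on the following model.

**Example.** Let $0<a\le1/2$. Let $(X_1,X_2,X_3)$ be centred Gaussian with precision matrix
$$
\begin{pmatrix}1&-a&0\\-a&1&-a\\0&-a&1\end{pmatrix}.
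$$
Independently, let $(X_4,X_5)\in\{-1,1\}^2$ have probabilities proportional to $e^{ax_4x_5}$. The edges are $\{1,2\}$, $\{2,3\}$ and $\{4,5\}$, each with parameter $a$. Take $\Sigma_\epsilon=I$, $\mathcal P=I$, any $B$, and the grid $\mathcal Z=\{0,0.25,\dots,2\}$ of [3]. Use one nonrandom tuning parameter $\lambda_n$ at all vertices.

**Theorem 4.2** (Failure under the normalized condition). *The example satisfies (A3) and (A5), and it has an exact extrapolation function whose rule is affine. With $\alpha=1/2$, $\eta_1=\eta_2=2$, $\kappa_1=1$, $\kappa_2=3$ and $\rho_2=7$, we have $P(\mathcal H_n)\to1$ whenever $\sqrt n\lambda_n\to\infty$ and $\limsup\lambda_n\le5\cdot10^{-5}$. Nevertheless:*

*(a) Missed edge. If $a=10^{-5}$ and $\lambda_n=5\cdot10^{-5}$, then $P\{\widehat{\mathcal N}(1)=\emptyset\}\to1$ for every rule with $\mathcal E(0)=0$.*

*(b) False edge. If $a=1/2$, then for every affine rule and every sequence $\lambda_n\in(0,1/5]$,*
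$$
P\{3\in\widehat{\mathcal N}(1)\text{ and }1\in\widehat{\mathcal N}(3)\}\to1.
$$

Taking $\lambda_n=n^{-1/3}$ in (b) gives $P(\mathcal H_n)\to1$ and $P(\mathcal R_n)\to0$. The normalized statement therefore fails whether its probability is read unconditionally, conditionally on $\mathcal H_n$, or as a bound on $P(\mathcal H_n\setminus\mathcal R_n)$. In this example the interval (5) lies inside $(0,1/5]$, so no admissible tuning sequence avoids the false edge.

The two parts correspond to two gaps in the published proof. First, that proof infers correct signs from an error bound without a lower bound on $\theta_{\min}$. Second, equation (A.8) of [3] asserts that the working data obey the conditional law (1) with the true parameter, which would make the score centred. To measure the departure from this, define
$$
\Delta=\max_{r,\zeta}\|E\nabla\ell(\theta_0(r))\|_\infty .
$$
In the example, one entry of the mean score at vertex $1$ is $E\{W_2(aW_2-W_1)\}=a(1+\zeta)$, so $\Delta>0$.

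### 4.3. Corrected results

We use the following conditions.

**(R1)** $E\|X\|_2^{12}<\infty$.

**(R2)** There is a constant $L$ such that $|\mathcal E(v)-c|\le L\max_\zeta|v_\zeta-c|$ for all $v$ and all real $c$.

**(R3)** For all $r$ and $\zeta$, the equation $E\nabla\ell(\beta)=0$ has a solution $\theta^\zeta(r)$ at which $E\nabla^2\ell$ is positive definite. There is a constant $L$ such that, for all $r,t$ and all $v$ near $(\theta^\zeta(r)_t)_{\zeta\in\mathcal Z}$,
$$
|\mathcal E(v)-\theta_0(r)_t|\le L\max_\zeta|v_\zeta-\theta^\zeta(r)_t|.
$$

Every affine rule satisfies (R2). Condition (R3) is a quantitative form of (A4). By (3), its inequality holds for every exact extrapolation family of the kind described in Section 3.3.

**Theorem 4.3** (Sparsity recovery for the original estimator). *Assume (A3), (R1) and (R2). There are constants $C$, $m$ and $c_1$, not depending on $n\geq2$, such that the following holds with probability at least $1-c_1\{\max(n,p)\}^{-2}$. If (A1) holds and*
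$$
\frac4\alpha\Big(\Delta+C\sqrt{\frac{\log n}{n}}\Big)\le\lambda_r\le\frac{\alpha\rho^2}{16\,m\,s_r},\qquad r\in V, \tag{6}
$$
*then for every $r$,*
$$
\widehat{\mathcal N}(r)\subseteq\mathcal N(r)\quad\text{and}\quad\|\widehat\theta(r)-\theta_0(r)\|_\infty\le\frac{2L\sqrt{s_r}\,\lambda_r}{\rho}. \tag{7}
$$
*If, in addition, these bounds are smaller than $\theta_{\min}$, then $\mathcal R_n$ occurs and every edge has the correct sign.*

Theorem 4.2 shows that some restriction on the bias and some lower bound on $\theta_{\min}$ are both needed. The bias $\Delta$ vanishes in the absence of noise, and whenever (A.8) of [3] is valid. It also vanishes for a centred Gaussian model with $\Sigma_\epsilon$ proportional to $\operatorname{cov}(X)$, a case singled out in [18].

In general, (6) limits the amount of noise. A change in Step 4 removes this limit, together with the incoherence condition.

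**Theorem 4.4** (Sparsity recovery by thresholding). *Assume (A3), (R1) and (R3). Let the tuning parameters and a threshold $h_n>0$ be nonrandom, with*
$$
\lambda_r\sqrt{n/\log n}\to\infty,\qquad \lambda_r/h_n\to0,\qquad h_n\to0 .
$$
*Then there is a constant $c_1$ such that, with probability at least $1-c_1\{\max(n,p)\}^{-2}$,*
$$
\{t\ne r:|\widehat\theta_{rt}|>h_n\}=\mathcal N(r)\quad\text{for all }r\in V.
$$

One may take $\lambda_r=n^{-1/3}$ and $h_n=n^{-1/4}$. The example, with its exact extrapolation function, satisfies these hypotheses. Thresholding therefore recovers the graph that the original estimator gets wrong.

## 5. Discussion

Exact extrapolation makes the estimate of an absent edge tend to zero, but need not make it equal to zero. Theorem 4.3 obtains exact zeros by making the penalty dominate the bias in every fit. Under its hypotheses the uncorrected lasso has no false edges either. In Theorem 4.4, extrapolation removes the bias and the threshold supplies the zeros.

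Three features keep the proofs short. Both types of vertex are handled by the single loss (2). One bound on the gradient gives both localization and dual feasibility, for which [3] and [16] use separate expansions. Finally, extrapolation enters through a single inequality, so its coefficients are never computed.

Condition (R1) is stronger than (A5), and we do not claim that it is optimal. The constants in Theorems 4.3 and 4.4 may depend on the model, including $p$, and on the settings of the procedure. Theorem 4.2 concerns nonrandom tuning parameters and does not address the BIC-tuned numerical results of [3].

## Appendix A: Technical lemmas

These lemmas are needed only for Theorems 4.3 and 4.4.

**Lemma A.1.** *Let $\ell$ be convex and differentiable on $\mathbb R^p$, and let $F(\beta)=\ell(\beta)+\lambda\sum_{t\ne r}|\beta_t|$ with $\lambda>0$. Let $r\in T\subseteq V$, and let $\beta^*$ vanish outside $T$. Let $Q$ be a symmetric matrix with*
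$$
\Lambda_{\min}(Q_{TT})\ge\rho>0,\qquad\|Q_{T^cT}Q_{TT}^{-1}\|_\infty\le1-\alpha,
$$
*where $0<\alpha\le1$ and the second condition is void if $T=V$. Put $\delta=2\sqrt{|T|}\,\lambda/\rho$ and $\mathcal B=\{u:u_{T^c}=0,\ \|u\|_2\le\delta\}$. If*
$$
\|\nabla\ell(\beta^*+u)-Qu\|_\infty\le\alpha\lambda/2\quad\text{for all }u\in\mathcal B, \tag{8}
$$
*then $F$ attains its minimum, and every minimizer lies in $\beta^*+\mathcal B$.*

**Proof:** Let $u$ be any minimizer of $F(\beta^*+\cdot)$ on the compact set $\mathcal B$. Write $g=\nabla\ell(\beta^*+u)=Qu+e$, so that $\|e\|_\infty\le\alpha\lambda/2$. Shrinking $u$ towards $0$ cannot decrease $F$, which gives $u^\top g\le\lambda\|u\|_1$. Hence
$$
\rho\|u\|_2^2\le u^\top Qu=u^\top(g-e)\le\tfrac32\lambda\sqrt{|T|}\,\|u\|_2,
$$
and $\|u\|_2\le3\delta/4$.

The norm constraint is thus inactive. So $-g_T$ is a subgradient of the penalty in the coordinates $T$, and $\|g_T\|_\infty\le\lambda$. Since $g_{T^c}=Q_{T^cT}Q_{TT}^{-1}(g_T-e_T)+e_{T^c}$,
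$$
\|g_{T^c}\|_\infty\le(1-\alpha)(1+\alpha/2)\lambda+\alpha\lambda/2=(1-\alpha^2/2)\lambda .
$$
By convexity, for every $\beta$,
$$
F(\beta)-F(\beta^*+u)\ge g_{T^c}^\top\beta_{T^c}+\lambda\|\beta_{T^c}\|_1\ge\tfrac12\alpha^2\lambda\|\beta_{T^c}\|_1 .
$$
Therefore $\beta^*+u$ is a global minimizer, and all minimizers vanish outside $T$. They form a convex set, and by the first paragraph none is at distance exactly $\delta$ from $\beta^*$. So all of them lie in $\beta^*+\mathcal B$. □

We next use the Fuk–Nagaev inequality ([7]; [14]). If $\xi_1,\xi_2,\dots$ are independent and identically distributed with $E|\xi_1|^q<\infty$ for some $q>2$, then there is a constant $A$, depending only on $q$ and the law of $\xi_1$, such that for all $n\geq1$ and $x>0$,
$$
P\Big(\Big|\frac1n\sum_{i=1}^n\xi_i-E\xi_1\Big|>x\Big)\le An^{1-q}x^{-q}+2e^{-nx^2/A}. \tag{9}
$$

**Lemma A.2.** *Assume (A3) and (R1). For each $(r,\zeta)$, fix a nonrandom vector $\beta^*$ not depending on $n$. There are constants $C$, $m$ and $c_1$ such that, for $n\ge2$ and $\varepsilon_n=C\sqrt{\log n/n}$, the following holds with probability at least $1-c_1\{\max(n,p)\}^{-2}$. In every fit, each entry of $\nabla^2\ell(\beta^*)$ is within $\varepsilon_n$ of its mean, and for all $u$,*
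$$
\|\nabla\ell(\beta^*+u)-\nabla^2\ell(\beta^*)u\|_\infty\le\|E\nabla\ell(\beta^*)\|_\infty+\varepsilon_n+m\|u\|_2^2. \tag{10}
$$

**Proof:** By (R1), the working vectors have finite twelfth moments. By (A3), $K_r'$ grows at most linearly and $K_r''$ is bounded. Each entry of $\nabla\ell(\beta^*)$ and $\nabla^2\ell(\beta^*)$ is therefore an average of independent, identically distributed variables with finite sixth moment. For $C$ large enough, (9) with $q=6$ shows that it is within $\varepsilon_n$ of its mean, except with probability $O(n^{-2})$.

Put $m=\frac12\eta_2(1+\max_{r,\zeta}E\|z_1\|_2^3)$. By (9) with $q=4$ and $x=1$, we have $\frac{\eta_2}{2n}\sum_i\|z_i\|_2^3\le m$, except with probability $O(n^{-3})$. Since $p$ and the number of fits are fixed, all these bounds hold together with the stated probability. On that event, Taylor's theorem for $K_r'$ gives
$$
\|\nabla\ell(\beta^*+u)-\nabla\ell(\beta^*)-\nabla^2\ell(\beta^*)u\|_\infty\le\frac{\eta_2}{2n}\sum_i\|z_i\|_\infty(z_i^\top u)^2\le m\|u\|_2^2,
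$$
and (10) follows. □

## Appendix B: Proof of Theorem 4.1

Take an edge $\{r,t\}$ and any fit at $r$. The smallest eigenvalue of a symmetric matrix is at most each diagonal entry. So (4), (A2) and (A3) give
$$
\rho\le Q_{rr}<\eta_1\qquad\text{and}\qquad\rho\le Q_{tt}\le\frac{\eta_1}{n}\sum_iz_{it}^2<\frac{\eta_1\rho_2}{n}.
$$
Multiplying these and inserting the result in (5), we obtain
$$
8\sqrt{\frac{\eta_1\kappa_2\log p}{n}}<\lambda_r<\frac{\eta_1}{288\,n},
$$
and hence $n\log p<N$. Since $p\ge2$, we have $\max(n,p)\le p^n<e^N$. With $c_1=e^{2N}$ it follows that $\tau_n>1$, so $P(\mathcal R_n)\ge0>1-\tau_n$. □

If the intercept is left out of the block defining $\rho$, use the bound from $Q_{tt}$ twice. This multiplies $N$ by $(\rho_2/n)^2$. The argument then applies to constant $\rho_2$, and even to $\rho_2=O(n)$, with a correspondingly larger $c_1$.

## Appendix C: Proof of Theorem 4.2

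Put $\nu=1+\zeta\in[1,3]$. The covariance matrix of $(X_1,X_2,X_3)$ is
$$
\Sigma=\frac1{1-2a^2}\begin{pmatrix}1-a^2&a&a^2\\a&1&a\\a^2&a&1-a^2\end{pmatrix}.
$$
Its eigenvalues are $1$ and $(1\pm\sqrt2a)^{-1}$, all smaller than $4$. A working vector has mean zero and a block-diagonal covariance matrix $\Psi$. The blocks are $\Sigma+\nu I$ and the $2\times2$ correlation matrix with off-diagonal entry $\tanh a$. There are finitely many fits, so the law of large numbers applies to all of them simultaneously.

**Step 1:** *Verify the hypotheses.*

Up to additive constants, $K^{\mathrm C}(y)=y^2/2$ and $K^{\mathrm D}(y)=\log\cosh y$, which gives (A3). Condition (A5) holds because $EX_r=0$ and $\Sigma_{rr}\le2$. Since $\Lambda_{\max}(\Psi)<7$, (A2′) holds with probability tending to one.

The matrix $Q$ converges in probability to $k_rE(z_1z_1^\top)$, where $k_r=1$ for $r\le3$ and $k_r=\operatorname{sech}^2a>3/4$ for $r\ge4$. The $S_r$ block of $E(z_1z_1^\top)$ has all eigenvalues at least $1$. Hence $P(\rho>3/4)\to1$.

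The limit of $Q_{S_r^cS_r}Q_{S_rS_r}^{-1}$ is zero for $r=2,4,5$. For $r=1,3$, its only nonzero entry is
$$
\frac{\Sigma_{23}}{\Sigma_{22}+\nu}\le\frac a{2-2a^2}\le\frac13 .
$$
So (A1) holds with probability tending to one.

The lower end of (5) is $O(n^{-1/2})$. When $\rho>3/4$, the upper end exceeds
$$
\frac{9/16}{288\cdot2\cdot7\cdot2}=\frac1{14336}>5\cdot10^{-5}.
$$
Thus $P(\mathcal H_n)\to1$ for the stated sequences. Also $\rho\le Q_{11}=1$ at vertex $1$, so the upper end is always below $1/5$.

It remains to exhibit an exact extrapolation function. At a binary vertex, the solution of $E\nabla\ell=0$ is $\theta_0(r)$ for every $\zeta$. At a Gaussian vertex, with $J_r=\{1,2,3\}\setminus\{r\}$, the solution vanishes outside $J_r$ and equals
$$
(\Sigma_{J_rJ_r}+\nu I)^{-1}\Sigma_{J_rr}
$$
on $J_r$. At $\zeta=-1$ this gives $\theta_0(r)$. Its entries are polynomials in $\zeta$ of degree at most one, divided by the quadratic $D_r(\zeta)=\det(\Sigma_{J_rJ_r}+\nu I)$. Since $D_3=D_1$, all these paths belong to the family
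$$
\mathcal G(\zeta,\Gamma)=\frac{\gamma_0+\gamma_1\zeta+\dots+\gamma_4\zeta^4}{D_1(\zeta)D_2(\zeta)}.
$$
This family is linear in $\Gamma$, contains the constants, and has full rank on the nine grid points. So (A4) holds with an affine rule. The population Hessians are positive definite, so (R3) holds as well, by (3).

**Step 2:** *Prove part (a).*

Let $\widehat\Psi$ be the centred sample covariance matrix of the working data, with divisor $n$, and let $J=\{2,3,4,5\}$. After the intercept is minimized out, a fit at vertex $1$ minimizes
$$
\tfrac12\beta^\top\widehat\Psi_{JJ}\beta-\widehat\Psi_{1J}\beta+\lambda_n\|\beta\|_1,\qquad\beta\in\mathbb R^J. \tag{11}
$$
In part (a), $\|\Psi_{J1}\|_\infty\le2a<\lambda_n$. So, with probability tending to one, $\|\widehat\Psi_{J1}\|_\infty<\lambda_n$ in every fit. Then $0$ is the unique minimizer of (11), and $\mathcal E(0)=0$ gives $\widehat{\mathcal N}(1)=\emptyset$.

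**Step 3:** *For part (b), show that every fit at vertex $1$ selects vertex $3$.*

Let $a=1/2$. Replace $\widehat\Psi$ by $\Psi$ and $\lambda_n$ by $\lambda\in[0,1/5]$ in (11). The minimizer has $\beta_4=\beta_5=0$ and
$$
\begin{pmatrix}\beta_2\\\beta_3\end{pmatrix}
=\begin{pmatrix}2+\nu&1\\1&\frac32+\nu\end{pmatrix}^{-1}\begin{pmatrix}1-\lambda\\\frac12-\lambda\end{pmatrix}
=\frac1{\nu^2+\frac72\nu+2}\begin{pmatrix}1+\nu-\lambda(\nu+\frac12)\\\frac\nu2-\lambda(1+\nu)\end{pmatrix}.
$$
Indeed, both entries are positive, so the optimality conditions hold. Moreover, $\beta_3\ge1/215$ for all $\nu\in[1,3]$ and $\lambda\in[0,1/5]$.

The minimizer of (11) is jointly continuous in the positive definite matrix and the penalty level. Since $[0,1/5]$ is compact, the sample minimizer converges in probability to the population one, uniformly in $\lambda$. Let $\mathcal A_n$ be the event that, in every fit at vertex $1$, $\widehat\Psi$ is positive definite and the coefficient of vertex $3$ is nonzero. Then $P(\mathcal A_n)\to1$.

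**Step 4:** *Show that extrapolation almost surely does not cancel these coefficients.*

Fix $n$ and condition on the binary data. The array $G$ of all continuous surrogates and all $U_b^{(i)}$ has a Lebesgue density. On $\mathcal A_n$, the solution of (11) in fit $(1,b,\zeta)$ has a support $T\subseteq J$ containing $3$, and a sign vector $\sigma$. The optimality conditions give $\widehat\theta_{13}=f(G)$, where
$$
f(G)=\sum_\zeta\frac{w_\zeta}B\sum_{b=1}^B\Big[\widehat\Psi_{TT}^{-1}\big(\widehat\Psi_{T1}-\lambda_n\sigma\big)\Big]_3 .
$$
Here $\widehat\Psi$, $T$ and $\sigma$ depend on $(b,\zeta)$, and $[\cdot]_3$ is the entry indexed by vertex $3$. There are finitely many choices of the supports and signs. For each fixed choice, $f$ is a rational function of $G$.

This function is not identically zero. To see this, start from any point of $\mathcal A_n$ and set every $U_b^{(i)}$ to zero. All the matrices $\widehat\Psi$ then equal the one for $\zeta=0$, so $f$ is defined there. Now replace $X_1^{*(i)}$ by $X_1^{*(i)}+xX_3^{*(i)}$ for all $i$. This leaves $\widehat\Psi_{TT}$ unchanged and adds $x\widehat\Psi_{T3}$ to $\widehat\Psi_{T1}$. It therefore adds $x\sum_\zeta w_\zeta=x$ to $f$.

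A nonzero rational function vanishes only on a Lebesgue null set. Hence $P(\mathcal A_n\cap\{\widehat\theta_{13}=0\})=0$, and $P\{3\in\widehat{\mathcal N}(1)\}\to1$. Interchanging vertices $1$ and $3$ completes the proof. □

## Appendix D: Proofs of the corrected results

### D.1. Proof of Theorem 4.3

Work on the event of Lemma A.2 with $\beta^*=\theta_0(r)$, and suppose that (A1) and (6) hold. Put $\delta_r=2\sqrt{s_r}\lambda_r/\rho$. The two sides of (6) say that
$$
\Delta+\varepsilon_n\le\alpha\lambda_r/4\qquad\text{and}\qquad m\delta_r^2\le\alpha\lambda_r/4 .
$$
So (10) implies (8) with $T=S_r$. By Lemma A.1, every minimizer of (2) vanishes outside $S_r$ and is within $\delta_r$ of $\theta_0(r)$. The averages $\widehat\theta(r;\zeta)$ inherit both properties.

Apply (R2) to coordinate $t$ with $c=\theta_0(r)_t$. It gives $\widehat\theta_{rt}=0$ outside $S_r$ and an error of at most $L\delta_r$ on $S_r$, which is (7). If $L\delta_r<\theta_{\min}$, the estimate of an edge parameter can neither vanish nor have the wrong sign. □

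### D.2. Proof of Theorem 4.4

Work on the event of Lemma A.2 with $\beta^*=\theta^\zeta(r)$, so that $E\nabla\ell(\beta^*)=0$. Let $2\rho_0>0$ be the smallest eigenvalue among the matrices $E\nabla^2\ell(\beta^*)$, and put $\delta_r=2\sqrt p\,\lambda_r/\rho_0$. For all $n$ beyond a nonrandom bound,
$$
\Lambda_{\min}\{\nabla^2\ell(\beta^*)\}\ge2\rho_0-p\varepsilon_n\ge\rho_0
\qquad\text{and}\qquad\varepsilon_n+m\delta_r^2\le\lambda_r/2 .
$$
Lemma A.1 applies with $T=V$, $\alpha=1$ and $Q=\nabla^2\ell(\beta^*)$. After averaging over $b$, it gives $\|\widehat\theta(r;\zeta)-\theta^\zeta(r)\|_2\le\delta_r$.

Since $\delta_r=o(h_n)$ and $h_n\to0$, (R3) yields, for large $n$,
$$
\|\widehat\theta(r)-\theta_0(r)\|_\infty\le L\delta_r<h_n<\theta_{\min}/2 .
$$
Hence, for $t\neq r$, we have $|\widehat\theta_{rt}|>h_n$ exactly when $\theta_{rt}\ne0$. Enlarging $c_1$ covers the finitely many remaining values of $n$. □
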